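# Three Variables at a Time Almost Always Suffice for Noisy-Or Models, and Two Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

If a causal system is linear Gaussian, then measuring its variables in pairs reveals their joint distribution. Mayo-Wilson [2019] asks whether noisy-or systems behave similarly. I show that they do not, and I find the study size that replaces two. All results concern acyclic models without latent confounders, and exactly known marginal distributions.

For every $n\ge 3$, there is an open set of noisy-or models on a star with $n$ vertices whose pairwise marginals can be reproduced under every causal order, including by faithful models on complete graphs. In contrast, for every graph and all parameter values outside a null set, the three-variable marginals determine the joint distribution, the skeleton, and every collider among noisy-or models. The null set cannot be dropped, as triples fail for some faithful models on four variables. If negative causes and deterministic links are permitted, then for every $k$ there are (unfaithful) models that all the studies of $k$ variables together fail to determine.

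## Introduction

An epidemiologist wants to know how several dozen conditions cause one another. No hospital records all of them, but for any few conditions she can find a study reporting how often they occur together. She is willing to assume that each cause has an independent chance of producing its effect, so that the true model is a *noisy-or* model. How many conditions must each study record if she is to learn everything that a single comprehensive study would have told her?

If she uses only facts about conditional independence, no fixed number is enough. This is the problem of piecemeal induction [Mayo-Wilson, 2011, 2013]. Mayo-Wilson [2019, Theorem 7] proves that, for any fixed study size, it affects almost all large graphs even when experiments are available. He also notes that the problem disappears for linear Gaussian models, where pairs suffice (his Theorem 11). Noisy-or equations closely resemble linear ones, and he shows that the noisy-or assumption adds something to conditional independence (his Theorem 13). He leaves open whether pairwise measurements reveal all the conditional independences of a noisy-or model, and which graphs are indistinguishable under that assumption.

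I answer both questions. Section one characterizes the indistinguishable graphs. Section two gives a lower bound: pairwise measurements can leave the causal order entirely unconstrained, and they can fail to separate a tree from a complete graph. Section three gives the main result, which is that one more variable per study almost always suffices, however large or dense the graph is. Two constructions then show how far the word "almost" is needed. Proofs are in the appendix.

The closest earlier results use different evidence or assume more about the graph. Hyttinen et al. [2011] identify noisy-or models, even confounded ones, from experiments in which all the variables are measured together. Halpern and Sontag [2013] use three-variable marginals to recover the parameters of certain two-layer noisy-or networks whose graph is known and whose top layer is hidden. Danks and Glymour [2001] give a trek rule for correlations in singly connected binary networks. Without parametric assumptions, Wienöbst and Liśkiewicz [2020] and Kocaoglu [2023] describe what low-order conditional independences reveal, and Budroni et al. [2016] study indistinguishability from limited marginals. I know of no earlier result in which observational studies of bounded size identify noisy-or models on arbitrary unknown graphs.

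## 1 Preliminaries

### 1.1 Noisy-Or Models

Let $G$ be a directed acyclic graph (DAG) on a set $\mathcal V$ of $n$ vertices, each carrying a binary variable $X_v$. A noisy-or model on $G$ consists of equations

$$X_v=E_v\vee\bigvee_{u\to v}(B_{uv}\wedge X_u),$$

where the error terms $E_v$ and the links $B_{uv}$ are independent bits. I distinguish three nested classes.

- In an **ordinary** model, each error term and link equals one with a probability strictly between zero and one.
- A **signed** model is the same, except that some inputs $X_u$ may be replaced by $\neg X_u$. These are the negative causes of Hyttinen et al. [2011].
- An **extended** model may, in addition, have error probabilities equal to zero or one and link probabilities equal to one.

In a signed model,

$$p(X_v=0\mid x_{\mathrm{pa}(v)})=e^{-\ell_v(x)},\qquad \ell_v(x)=\theta_v+\sum_{u\to v}\theta_{uv}x_u. \tag{1}$$

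Call $\theta_v$ an **intercept** and $\theta_{uv}$ a **weight**. Let $\Theta_G$ be the open convex set of vectors $\theta$ such that $\ell_v(x)>0$ for all $v$ and $x$, and let $p_\theta$ be the distribution defined by (1). The signed models on $G$ are the points of $\Theta_G$ with nonzero weights. The ordinary models are the points with all coordinates positive. Points with some zero weights describe models on subgraphs of $G$. "Almost every" refers to Lebesgue measure.

A **causal order** of a model is an ordering of $\mathcal V$ in which parents precede their children. A model is **faithful** if its only conditional independences are those given by d-separation. I never assume faithfulness, but I say when my examples satisfy it.

### 1.2 Indistinguishability and Determination

Two models **$k$-agree** if they have the same marginal distribution on every set of at most $k$ variables. Following Mayo-Wilson's definition for classes of models, say that $G$ and $H$ are **noisy-or $k$-indistinguishable** if every ordinary model on either graph $k$-agrees with some ordinary model on the other. By a **collider** I mean a configuration $u\to v\leftarrow w$, whether or not $u$ and $w$ are adjacent.

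**Theorem 1** *For every $k\ge2$, two DAGs are noisy-or $k$-indistinguishable if and only if they have the same skeleton and the same colliders.*

The criterion does not involve $k$, so one might conclude that pairs are as good as a comprehensive study. That would be a mistake. Two graphs count as distinguishable as soon as *some* model on one of them has no match on the other. Our epidemiologist needs to know whether the model that generated *her* data has a match.

So let $\mathscr U$ be a collection of subsets of $\mathcal V$, representing observational studies. Say that $\mathscr U$ **determines** a model within a class if every model in that class with the same marginals on all members of $\mathscr U$ has the same joint distribution. The rival model may have any graph and any parameter values.

## 2 Piecemeal Inference from Pairs

### 2.1 An Example

Suppose half of a population has an infection, which causes both fever and cough. Each symptom has probability $2/3$ among the infected and $1/3$ among the rest. The table lists the joint probabilities, multiplied by 18, for this model $p$ and for a rival $q$. Here $\delta=10-4\sqrt6\approx0.202$.

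| (Fever, Cough) | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $p$, not infected | $4$ | $2$ | $2$ | $1$ |
| $p$, infected | $1$ | $2$ | $2$ | $4$ |
| $q$, not infected | $4+\delta$ | $2-\delta$ | $2-\delta$ | $1+\delta$ |
| $q$, infected | $1-\delta$ | $2+\delta$ | $2+\delta$ | $4-\delta$ |

Summing over any one variable cancels $\delta$, so the distributions 2-agree. Under $q$, the probabilities of being uninfected given zero, one and two symptoms are $(4+\delta)/5$, $(2-\delta)/4$ and $(1+\delta)/5$. These form a decreasing geometric progression, as (1) requires. Hence $q$ is an ordinary noisy-or model in which fever causes cough and both symptoms cause the infection.

### 2.2 How Much Is Lost?

All that pairs can fail to supply is the causal order.

**Theorem 2** *Two signed models that 2-agree and have a common causal order have the same graph and the same parameters. Consequently, every ordinary model is identified among ordinary models by its pairwise marginals together with the experiments that measure two variables and randomize one of them.*

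Without experiments, however, pairs may say nothing about the order. A **star** is a graph with an edge from one vertex, the center, to each of the other vertices, and no further edges.

**Theorem 3** *For every $n\ge3$, there is a nonempty open set of faithful ordinary models on the star with $n$ vertices, each with the following property. For every ordering of the vertices, the model 2-agrees with an ordinary model having that causal order. If the center comes last, the rival has a complete graph and is faithful to it.*

So pairwise marginals do not reveal the conditional independences of a noisy-or model. In the true model, any two symptoms are independent given the infection, whereas the complete rival has no conditional independences at all.

That rival has $\binom{n-1}{2}$ more edges than the truth, which is the figure Mayo-Wilson gives for pairwise independence tests alone. No larger gap in edge counts is possible, because ordinary models that 2-agree have the same connected components (Lemma 3).

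## 3 Piecemeal Inference from Triples

### 3.1 Three Variables Almost Always Suffice

**Theorem 4** *For every DAG $G$, there is a relatively closed null set $\mathcal N_G\subset\Theta_G$ with the following property. Take a signed model on $G$ with parameter $\theta\notin\mathcal N_G$. Every extended model that 3-agrees with it has the same joint distribution, the same skeleton, and the same colliders.*

In particular, the conclusion holds for almost every ordinary model on $G$. Only the true model needs to avoid the null set, and the rival may be tuned in any way. By Theorem 1, a comprehensive observational study would reveal nothing more about the graph.

Here is why three variables are enough even when a vertex has hundreds of parents. Follow the rival's causal order to the first variable whose conditional distribution it gets wrong. Its mechanism for that variable is forced by the pairwise marginals, and its error on triples is an analytic function of the true parameters. It suffices to show that this function is nonzero at *one* parameter value. The main lemma shows that, if the true conditional distribution can fail to have the noisy-or form, then it can still fail after edges are deleted so that only two of the conditioning variables matter. In that subgraph, one triple exposes the error.

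Theorems 3 and 4 together identify exactly which collections of studies are adequate.

**Corollary** *Let $n\ge3$, and let $\mathscr U$ be any collection of observational studies. The following are equivalent.*

1. *Every set of three variables is contained in some member of $\mathscr U$.*
2. *For every DAG $G$ on $\mathcal V$, the collection $\mathscr U$ determines almost every ordinary model on $G$ within the class of ordinary models.*

### 3.2 The Exceptions

The null set in Theorem 4 is needed, and it contains more than violations of faithfulness.

**Theorem 5** *There are two faithful ordinary models on four variables that 3-agree but have different joint distributions. Their graphs are complete, and their causal orders are opposite.*

Would a somewhat larger study remove all the exceptions? In the extended class, no fixed size does.

**Theorem 6** *For every $k$, there are two extended models on a common set of variables that $k$-agree but have different joint distributions and different skeletons. One contains an edge $w\to v$, and the other contains $v\to w$.*

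The models in Theorem 6 use negative causes and deterministic links, and they are not faithful. The construction treats a study of $k$ variables as an eavesdropper who can probe $k$ wires of a circuit, as in Ishai et al. [2003]. A circuit of or-gates supplies the causes of $v$ and $w$ in such a way that no $k$ probes can tell those two variables apart.

## 4 Conclusions and Future Work

For noisy-or models, three is the smallest study size that almost always recovers the joint distribution on every graph. Pairs can fail on open sets of parameters, although two-variable experiments repair that failure for all ordinary models.

Two questions remain. First, is there a fixed $k$ such that studies of $k$ variables determine *every* ordinary model? Theorem 5 shows that $k$ would have to be at least four. Theorem 6 does not settle the matter, because its models are not ordinary. Second, my results concern exact marginals. They provide neither sample-size bounds nor an efficient discovery algorithm.

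# Appendix

## 5 Log-Linear Functions

Every real function on $\{0,1\}^A$ is a unique multilinear polynomial, and "degree" refers to that polynomial. A positive function is **log-linear** if its logarithm is affine. Products and quotients of log-linear functions are log-linear, and so is any positive function of one coordinate.

Put $\phi(t)=\log(e^t-1)$. By (1),

$$\log p_\theta(x)=-\sum_v\ell_v(x)+\sum_v x_v\,\phi(\ell_v(x)). \tag{2}$$

The coefficient of $x_ux_v$ in (2) is $\phi(\theta_v+\theta_{uv})-\phi(\theta_v)$ if $u\to v$, and it is zero if $u$ and $v$ are not adjacent. Since $\phi$ is strictly increasing, the joint distribution of a signed model determines its skeleton.

The fit in the next lemma is the population version of Poisson pseudo-likelihood [Gourieroux et al., 1984].

**Lemma 1** *Let $r$ be a strictly positive distribution on $\{0,1\}^A$, and let $f>0$. There is exactly one log-linear function $\hat f$ such that $\mathbb E_r[(f-\hat f)h]=0$ for all affine $h$. It depends analytically on $(r,f)$. If $\log f$ has degree at most two and the same equation holds for all $h$ of degree at most two, then $f=\hat f$.*

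**Proof:** On the space of affine functions $h$, consider $\mathbb E_r[e^h-fh]$. For $c>0$, the function $e^t-ct$ is bounded below and tends to infinity as $|t|\to\infty$. So the objective attains a minimum. Its Hessian is positive definite, so the minimizer is its only critical point. The critical point equations are those stated, with $\hat f=e^h$. The implicit function theorem gives analyticity.

For the last claim, take $h=\log f-\log\hat f$. The product $(f-\hat f)h$ is nonnegative and vanishes only where $f=\hat f$. □

**Lemma 2** *If $a$ and $b$ are nonconstant functions on $\{0,1\}$ and $c\neq0$, then the $2\times2$ matrix $c+a(x)b(y)$ is nonsingular. Hence, if a positive function $R$ on $\{0,1\}^2$ depends on both coordinates, then $c+R$ is log-linear for at most one $c\ge0$.*

**Proof:** The determinant is $c\,(a(0)-a(1))(b(0)-b(1))$. For the second claim, a positive function on $\{0,1\}^2$ is log-linear exactly when its matrix has rank one. □

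## 6 Pairs

### 6.1 Graphs and Orders

For the next lemma, allow all error and link probabilities to range over $[0,1]$, but allow no negations. Call an edge **live** if its link probability is positive. A vertex counts as its own ancestor.

**Lemma 3** *Suppose no variable is constant. Two variables are dependent if and only if they have a common ancestor along live edges.*

**Proof:** Without such an ancestor, they are functions of disjoint sets of independent bits.

Otherwise, choose a common ancestor $z$ with no live incoming edge. Then $E_z=X_z$ is nonconstant. Both variables are increasing functions of the error terms and links, so their covariance given $E_z$ is nonnegative [Harris, 1960]. With positive probability, all live links are on and all other error terms are off, and then both variables equal $E_z$. So both conditional means strictly increase with $E_z$, and the total covariance is positive. □

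**Proof of Theorem 1:** Suppose $G$ and $H$ have the same skeleton and colliders. Then they have the same set $D$ of vertices with at least two parents, and those vertices have the same parents in both graphs. Deleting the edges into $D$ leaves two orientations of one forest, in which every tree is directed away from a root.

A tree containing a member of $D$ is rooted there in both graphs. Any other tree receives no edge from outside. The distribution on such a tree is strictly positive and factorizes from any root, and neighbors in it are positively correlated. Every strictly positive, positively correlated pair has the form (1) with positive parameters in both directions. So these trees can be rerooted, and $G$ and $H$ carry the same ordinary distributions.

Conversely, suppose $G$ and $H$ generate the same families of pairwise marginals. By continuity and compactness, they still do when all probabilities range over $[0,1]$.

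Given an edge $u\to v$ of $G$, take a model with no constant variable and no other live edge. Only the pair $u,v$ is dependent. By Lemma 3, a matching model on $H$ has a live edge between them.

Given a collider $u\to v\leftarrow w$ of $G$, make just those two edges live. By Lemma 3, a matching model on $H$ has exactly those two live adjacencies, and both point into $v$ because $X_u$ and $X_w$ are independent. Now exchange the roles of $G$ and $H$. □

**Proof of Theorem 2:** Proceed along the common order. Suppose the models have the same distribution $r$ on the set $A$ of predecessors of $v$. Let $f$ and $g$ be their conditional probabilities of $X_v=0$ given $x_A$. Both are log-linear. For affine $h$, the number $\mathbb E_r[fh]=\mathbb E[(1-X_v)h]$ is fixed by the pairwise marginals, and so it equals $\mathbb E_r[gh]$. Lemma 1 gives $g=\hat f=f$, which identifies the parents and parameters of $v$.

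In an ordinary model, Lemma 3 shows that $X_v$ depends on a randomized $X_u$ exactly when $u$ is an ancestor of $v$. So two ordinary models that agree on these experiments have a common causal order. □

### 6.2 Weak Links

Fix a complete DAG and numbers $\pi_v\in(0,1)$, and put $m_v=1-\pi_v$. Let $\theta^0$ have zero weights and intercepts $-\log m_v$. It makes the variables independent with means $\pi_v$.

**Lemma 4** *In a neighborhood of $\theta^0$, the following hold.*

*(a) If $u\to v$ and $u,v\notin C$, then*
$$\operatorname{Cov}(X_u,X_v\mid X_C=0)=\kappa\,\theta_{uv}+O(\omega^2).$$
*Here $\omega$ is the largest absolute weight of an edge with both ends outside $C$, and $\kappa=\kappa(\theta)$ lies between two positive constants.*

*(b) The map from $\theta$ to the means and covariances is an analytic diffeomorphism onto an open set. At $\theta^0$, one has $d\operatorname{Cov}(X_u,X_v)=\pi_um_um_v\,d\theta_{uv}$.*

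**Proof:** Set $x_C=0$ in (2). The log-probability of the remaining variables is an affine function with bounded coefficients, plus $\sum\phi'(\theta_v)\theta_{uv}x_ux_v$, plus $O(\omega^2)$. The affine function defines a product distribution, with variances $\sigma_v^2$ bounded away from zero. Expanding around it to first order gives (a), with $\kappa=\sigma_u^2\sigma_v^2\phi'(\theta_v)$.

Taking $C=\emptyset$ and using $\phi'(\theta_v^0)=1/\pi_v$ gives the differential in (b). The derivative of the means with respect to the intercepts is diagonal, with entries $m_v$. So the Jacobian is block triangular and invertible. □

**Proof of Theorem 3:** Call the center $c$. Give the star intercepts $\log2$ and weights $\epsilon>0$. Its means are $\frac12+O(\epsilon)$. For distinct leaves $u$ and $v$,

$$\operatorname{Cov}(X_u,X_c)=\frac{\epsilon}{8}+O(\epsilon^2),\qquad \operatorname{Cov}(X_u,X_v)=\frac{\epsilon^2}{16}+O(\epsilon^3).$$

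First consider an ordering in which $c$ is last. For small $\epsilon$, Lemma 4(b) provides parameters $\eta$ on the complete DAG with the same means and covariances, and hence the same pairwise marginals. They satisfy $\eta_{uc}=\epsilon+O(\epsilon^2)$, and $\eta_{uv}=O(\epsilon^2)$ for leaves $u\to v$.

Since $c$ is last, the leaves form a model of their own. Lemma 4(a), applied to that model with $C=\emptyset$, gives $\kappa\eta_{uv}=\epsilon^2/16+O(\epsilon^3)$. Thus $\eta_{uv}$ is positive and of order $\epsilon^2$. So the rival is ordinary and complete.

For faithfulness, I show that every covariance given $X_C=0$ is positive in the rival. For a leaf and $c$, Lemma 4(a) gives a positive term of order $\epsilon$ and an error $O(\epsilon^2)$. For two leaves, either $c\in C$ or $c$ can be summed out first. In both cases $\omega=O(\epsilon^2)$, so there is a positive term of order $\epsilon^2$ and an error $O(\epsilon^4)$.

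For any other ordering, apply this construction to $c$ and the leaves preceding it. Let each later leaf keep its original mechanism, with $c$ as its only parent. Its joint distribution with another variable is fixed by that mechanism and by the joint distribution of $X_c$ with that variable. So all pairs match.

There are finitely many orderings, the inverse maps are continuous, and the inequalities are strict. Hence the conclusions persist on an open set of star parameters. By Lemma 5 below, removing a closed null set makes the star models faithful. □

## 7 Triples

### 7.1 d-Connection

I repeatedly use the fact that an analytic function on a connected open set either vanishes identically or vanishes only on a null set. The next lemma adapts the arguments of Geiger and Pearl [1990] and Meek [1995] to noisy-or models.

**Lemma 5** *Suppose $u$ and $w$ are d-connected given $C$ in $G$. Let $x_C$ assign the value one to every member of $C$ that has at least two parents. Then $\operatorname{Cov}(X_u,X_w\mid x_C)\ne0$ for almost every $\theta\in\Theta_G$.*

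**Proof:** It suffices to find one such $\theta$. Choose a d-connecting path with the fewest colliders. From each collider on it, choose a shortest directed path to $C$, possibly of length zero.

These descending paths meet the main path only at their starting points. Suppose instead that the one from $c$ first meets it again at $z$, and reroute the main path along $c\to\cdots\to z$. The new path is d-connecting, and $c$ is no longer a collider. If $z$ has become a collider, then by acyclicity the discarded segment contained another one. So the new path has fewer colliders, a contradiction. The descending paths are also disjoint from each other, since rerouting through a first intersection would replace at least two colliders by one.

Give weight one to the edges of all these paths and weight zero to all other edges. Set every intercept to one. Condition on $x_C$, and sum out the colliders and the descending paths. A collider whose neighbors on the path have values $y,y'$ contributes the factor

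$$L_1+(L_0-L_1)e^{-1-y-y'},$$

where $L_i$ is the probability of the observed value at the end of its descending path, given that the collider equals $i$. We have $L_0\neq L_1$ and $L_1>0$. For a collider in $C$, this uses the hypothesis on $x_C$. By Lemma 2, the factor is a nonsingular matrix.

The other factors along the path are nonsingular transition matrices and positive diagonal matrices. So the conditional joint table of $X_u$ and $X_w$ is a product of nonsingular matrices. Its determinant, which is the covariance, is nonzero. □

Now let $A$, $Z$ and $\{u\}$ be disjoint sets of vertices, where each member of $Z$ has at most one parent. Let $B(u)$ be the set of $a\in A$ that are d-connected to $u$ given $(A\cup Z)\setminus\{a\}$. Unless $Z$ is mentioned, it is empty. By the Markov property, the function

$$R(x_A)=p(X_u=0\mid x_A,\,X_Z=0)$$

depends only on the coordinates in $B(u)$.

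**Lemma 6** *If $|B(u)|\ge2$, then one can delete edges so that all but two members of $A$ are isolated, and choose an ordinary model on the resulting graph, in such a way that $R$ depends on both remaining coordinates.*

**Proof:** Two vertices outside a set $C$ are d-connected given $C$ exactly when they are joined by a walk on which an interior occurrence of a vertex is a collider if and only if that vertex is in $C$ [Shachter, 1998]. Call a walk from $u$ *open* if it has this property for $C=A\cup Z$. By stopping walks at their first visit to $a$, one sees that $a\in B(u)$ if and only if some open walk ends at $a$.

Take open walks to two different members of $A$. Traverse the first and then the second, each from $u$, and stop as soon as two distinct members $a,b$ of $A$ have been reached. Keep only the edges traversed. All other members of $A$ are now isolated. Initial segments of open walks are open, so $B(u)=\{a,b\}$ in the new graph.

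Apply Lemma 5 to the pairs $u,a$ and $u,b$, conditioning on ones in $A$ and zeros in $Z$. Choose positive parameters outside both null sets. □

### 7.2 Reduction to Two Conditioning Variables

Fix $G$, a set $A\subseteq\mathcal V$, and $v\notin A$. Write

$$f_\theta(x_A)=p_\theta(X_v=0\mid x_A).$$

Call $(A,v)$ **exposed** if, for some $\theta\in\Theta_G$, the function $f_\theta$ depends on only two coordinates and is not log-linear.

**Lemma 7** *The pair $(A,v)$ is exposed in each of the following cases:*

*(i) $v$ has a descendant in $A$ and $|B(v)|\ge2$;*

*(ii) $f_\theta$ fails to be log-linear for some $\theta\in\Theta_G$.*

**Proof of (i):** Add a new vertex $e$ whose only edge is $e\to v$. Then $B(e)\supseteq B(v)$, for the following reason. An open walk that starts with an edge out of $v$ can be prefixed by $e\to v$. One that starts with an edge into $v$ can be prefixed by

$$e\to v\to\cdots\to a\leftarrow\cdots\leftarrow v,$$

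using a shortest directed path from $v$ to $A$.

Apply Lemma 6 to $e$. This gives an ordinary model on a subgraph in which only two members of $A$ are non-isolated, and in which $p(X_e=0\mid x_A)$ depends on both.

Remove $e$ and hold every parameter fixed except $\lambda=e^{-\theta_v}\in(0,1)$. Giving weight zero to the deleted edges, we obtain a family of points of $\Theta_G$. Let $r_\lambda$ be the marginal on $A$, and let $f_\lambda$ be the conditional probability of $X_v=0$. Each $f_\lambda$ depends on at most the two non-isolated coordinates.

The joint probability of $x_A$ and $X_v=0$ is proportional to $\lambda$, and $r_\lambda(x_A)$ is affine in $\lambda$. Therefore $1/f_\lambda$ is affine in $1/\lambda$.

Conditioning on $X_e=0$ and on $X_e=1$ yields two members $\lambda_0,\lambda_1$ of this family. By Bayes' theorem, $r_{\lambda_1}/r_{\lambda_0}$ depends on both coordinates. Hence so does

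$$Q=\frac{f_{\lambda_0}}{f_{\lambda_1}}=\frac{\lambda_0}{\lambda_1}\cdot\frac{r_{\lambda_1}}{r_{\lambda_0}}.$$

Let $1/\lambda_2$ be the average of $1/\lambda_0$ and $1/\lambda_1$. Then $f_{\lambda_0}/f_{\lambda_2}=(1+Q)/2$. If all three functions $f_{\lambda_i}$ were log-linear, then $Q$ and $1+Q$ would be too, contradicting Lemma 2.

**Proof of (ii):** The given $f_\theta$ depends on at least two coordinates, so $|B(v)|\ge2$. By (i), I may assume that $v$ has no descendant in $A$.

Let $u_1,\dots,u_t$ be the parents of $v$ outside $A$, and put $s_i=e^{-\theta_{u_iv}}$. Since $f_\theta=\mathbb E[e^{-\ell_v(X)}\mid x_A]$, a telescoping product gives

$$f_\theta=L\cdot\prod_{i=1}^t\bigl(s_i+(1-s_i)R_i\bigr),\qquad
R_i=\frac{\mathbb E\bigl[(1-X_{u_i})\prod_{j<i}s_j^{X_{u_j}}\mid x_A\bigr]}{\mathbb E\bigl[\prod_{j<i}s_j^{X_{u_j}}\mid x_A\bigr]}. \tag{3}$$

Here $L$ is log-linear and every factor is positive. So some $R_i$ depends on at least two coordinates. Fix that $i$.

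Form a new graph by deleting $v$ and its descendants, and attaching a new child $z_j$ to $u_j$ for each $j<i$. Let $Z$ be the set of new vertices. If $u_j\to z_j$ has weight $\theta_{u_jv}$, then

$$R_i=p(X_{u_i}=0\mid x_A,\,X_Z=0),$$

whatever admissible intercepts the new vertices receive. Thus $|B(u_i)|\ge2$ in the new graph. Lemma 6 supplies an ordinary model on a subgraph in which only two members of $A$ are non-isolated, and in which this conditional probability, call it $R$, depends on both.

Turn that model back into a point of $\Theta_G$ as follows.

- Keep its parameters on the original vertices and edges.
- For $j<i$, give $u_j\to v$ the weight of $u_j\to z_j$, or zero if that edge was deleted.
- Give $u_i\to v$ a variable weight $y\ge0$.
- Set the remaining weights to zero and the remaining intercepts to one.

The resulting conditional probabilities $f^{(y)}$ depend on at most two coordinates. By (3),

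$$f^{(y)}/f^{(0)}=e^{-y}+(1-e^{-y})R.$$

If every $f^{(y)}$ were log-linear, then $c+R$ would be log-linear for every $c>0$. This contradicts Lemma 2. □

### 7.3 Identification

**Proof of Theorem 4:** For each pair $(A,v)$, let $\hat f_\theta$ be the fit of Lemma 1, taken with respect to the marginal of $p_\theta$ on $A$. Define

$$\Delta_{A,v}(\theta)=\sum_{a,b\in A}\Bigl(\mathbb E_\theta\bigl[(f_\theta-\hat f_\theta)X_aX_b\bigr]\Bigr)^2.$$

This function is analytic on all of $\Theta_G$. If $(A,v)$ is exposed, then the last claim of Lemma 1 shows that it is nonzero at the parameter value witnessing exposure. Let $\mathcal N_G$ be the union of the zero sets of $\Delta_{A,v}$ over the finitely many exposed pairs. It is relatively closed and null.

Let $\theta\notin\mathcal N_G$, and let $q$ be an extended model on a graph $H$ that 3-agrees with $p_\theta$. The pairwise marginals are strictly positive, so no error or link probability of $q$ equals one. Hence its conditional probabilities of the value zero are log-linear.

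Proceed along a causal order of $H$. Let $A$ be the set of predecessors of $v$, and suppose the two distributions agree on $A$. Put $g=q(X_v=0\mid x_A)$. For every $h$ of degree at most two,

$$\mathbb E_\theta[f_\theta h]=\mathbb E_\theta[(1-X_v)h]=\mathbb E_q[(1-X_v)h]=\mathbb E_\theta[gh].$$

So $g=\hat f_\theta$ and $\Delta_{A,v}(\theta)=0$. It follows that $(A,v)$ is not exposed. By Lemma 7(ii), $f_\theta$ is log-linear, and so $f_\theta=g$.

By induction, $q=p_\theta$. Since each $g$ is everywhere less than one, no error probability of $q$ is zero. So $q$ is a signed model, and (2) shows that $G$ and $H$ have the same skeleton.

For the colliders, recall that none of the pairs $(A,v)$ in the induction is exposed. Lemma 7(i) therefore gives the following rule: *if some $G$-child of $v$ precedes $v$, then no other predecessor of $v$ is adjacent to $v$ or is a $G$-parent of that child.*

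If $u\to c\leftarrow w$ is a collider of $G$, the rule prevents $u$ or $w$ from being the last of the three. So it is a collider of $H$. If it is a collider of $H$, then $u$ and $w$ are predecessors of $c$ that are adjacent to $c$. By the rule, neither is a $G$-child of $c$, so it is a collider of $G$. □

**Proof of the Corollary:** Theorem 4 shows that (1) implies (2). Suppose some triple lies in no study. Put a star on that triple and leave the other vertices isolated. On an open set of parameters, Theorem 3 provides a rival with a different joint distribution that agrees on every set omitting a member of the triple. □

## 8 The Exceptions

### 8.1 Four Variables

**Proof of Theorem 5:** Fix means $\pi_1,\dots,\pi_4\in(0,1)$ with $\pi_1\ne\pi_4$, and let $r$ be the product distribution with those means. Prescribe covariances $\epsilon b_{uv}\pi_u\pi_v$, where $\epsilon$ is near zero and each $b_{uv}=b_{vu}$ is near one.

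Lemma 4(b) gives two distributions with these moments: $p$, with order $1,2,3,4$, and $q$, with order $4,3,2,1$. Both are analytic in $(\epsilon,b)$. In either model, an edge $u\to v$ has weight

$$\frac{\epsilon\, b_{uv}\pi_v}{m_um_v}+O(\epsilon^2).$$

At the point $-\log m_v$, one has $\phi''=-m_v/\pi_v^2$ and $\phi'''=m_v(1+m_v)/\pi_v^3$. Expanding (2), the coefficients of $x_ux_wx_v$ and of $x_1x_2x_3x_4$ in the log-probability are respectively

$$-\epsilon^2\,\frac{b_{uv}b_{wv}}{m_um_wm_v}+O(\epsilon^3)
\qquad\text{and}\qquad
\epsilon^3\Bigl(1+\frac1{m_v}\Bigr)\frac{\prod_{u\ne v}b_{uv}}{m_1m_2m_3m_4}+O(\epsilon^4), \tag{4}$$

where in each case $v$ is the last of the vertices involved in that model's order.

In particular, $p/r$ and $q/r$ are within $O(\epsilon^2)$ of polynomials of degree at most two. Their difference is orthogonal in $L^2(r)$ to all such polynomials, because $p$ and $q$ 2-agree. So $p-q=O(\epsilon^2)$, and hence

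$$(p-q)/r=\log p-\log q+O(\epsilon^3).$$

For $u<w<v$, the marginals on $\{u,w,v\}$ agree exactly when

$$D_{uwv}=\sum_x\bigl(p(x)-q(x)\bigr)(x_u-\pi_u)(x_w-\pi_w)(x_v-\pi_v)$$

vanishes. By (4), $D_{uwv}/\epsilon^2$ is analytic, and its value at $\epsilon=0$ is $\pi_u\pi_w\pi_v\,b_{uv}(b_{uw}-b_{wv})$.

These four functions vanish when $\epsilon=0$ and every $b_{uv}=1$. Up to nonzero constants, their differentials in $b$ at that point are

$$db_{12}-db_{23},\qquad db_{12}-db_{24},\qquad db_{13}-db_{34},\qquad db_{23}-db_{34}.$$

They are linearly independent. By the implicit function theorem, there is a solution $b(\epsilon)=\mathbf 1+O(\epsilon)$ along which $p$ and $q$ 3-agree.

For small $\epsilon>0$, all weights are positive and of order $\epsilon$. So both models are ordinary, and both are faithful by Lemma 4(a). By (4), their degree-four coefficients differ by

$$\epsilon^3\,\frac{1/m_4-1/m_1}{m_1m_2m_3m_4}+O(\epsilon^4)\neq0.$$

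Hence $p\ne q$. □

### 8.2 Arbitrarily Large Studies

Fix $k\ge1$. For $y\in\{0,1\}^{2N}$, let $s$ and $t$ count the ones in its first and second halves. Define

$$\alpha=\tfrac13\bigl(1-\tfrac1N\bigr)^{s},\qquad \beta=\tfrac12\bigl(1-\tfrac1N\bigr)^{t},\qquad g=\alpha-\tfrac12\beta(1+\alpha).$$

I regard $g$ as a function either of $y$ or of $(s,t)$. It is rational-valued, and $g(0,0)=0$.

The next lemma uses the symmetrization and limiting arguments of Minsky and Papert [1969], and the duality for sign-representing polynomials found in Aspnes et al. [1994].

**Lemma 8** *There are $N\ge2$, $d\ge1$, and $F:\mathbb F_2^d\to\{0,1\}^{2N}$ with the following property. If $T$ is uniform and $Y=F(T)$, then $g(Y)\neq0$ with positive probability, but $\mathbb E[g(Y)h(Y)]=0$ whenever $h$ depends on at most $k$ coordinates.*

**Proof:** As $N\to\infty$, the function $g$ is uniformly approximated by

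$$\gamma(\sigma,\tau)=\tfrac13e^{-\sigma-\tau}\Bigl(e^\tau-\frac{1+3e^\sigma}{4}\Bigr),\qquad (\sigma,\tau)=(s/N,\,t/N).$$

The function $\gamma$ changes sign across the curve $\tau=\psi(\sigma)=\log\bigl((1+3e^\sigma)/4\bigr)$. This curve lies inside the unit square for $0<\sigma<1$.

I claim that, for large $N$, no polynomial of degree at most $k$ in $(\sigma,\tau)$ has the sign of $g$ at every grid point where $g\ne0$. Otherwise, normalize the coefficient vectors and pass to a convergent subsequence. The limit is a nonzero polynomial $P$ with $\gamma P\ge0$ on the square. So $P(\sigma,\psi(\sigma))=0$ on $(0,1)$, and by analyticity on all of $\mathbb R$. Write

$$P=\sum_{j\ge j_0}P_j(\sigma)(\tau+\log4)^j,\qquad P_{j_0}\neq0.$$

As $\sigma\to-\infty$, the quantity $\psi(\sigma)+\log4$ is positive and exponentially small. Substituting $\tau=\psi(\sigma)$ and dividing by its $j_0$-th power gives $P_{j_0}(\sigma)\to0$. That is impossible for a nonzero polynomial, which proves the claim.

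Fix such an $N\ge k$. For each grid point with $g\ne0$, form the vector $\bigl(g(s,t)s^it^j\bigr)_{i+j\le k}$. By the claim and the separating hyperplane theorem, zero is a convex combination of these vectors. The vectors are rational, so the coefficients can be chosen rational.

Draw $(s,t)$ with those probabilities, and then draw $y$ uniformly among vectors with those counts. The conditional mean of a function of at most $k$ coordinates of $y$ is a polynomial of degree at most $k$ in $(s,t)$. So this distribution of $y$ has both required properties.

Finally, clear denominators to represent the distribution by a list of vectors with repetitions. Pad the list with zero vectors until its length is $2^d$. Since $g(0)=0$, both properties survive. Let $F$ enumerate the list. □

It remains to generate $Y$ without creating variables that reveal too much. I use additive secret sharing and the pairwise masks of Chaum [1988].

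**Lemma 9** *There is an extended model containing variables $Y_1,\dots,Y_{2N}$, jointly distributed as $F(T)$, with the following property. For any set of at most $k$ of its variables, their conditional distribution given $Y$ depends on at most $k$ coordinates of $Y$.*

**Proof:** Put $M=kd+1$. Let $Z_1,\dots,Z_M$ be independent uniform vectors in $\mathbb F_2^d$, and let $T$ be their sum. The bits of the $Z_j$ are variables of the model, and $T$ is only notation. All sums in this proof are modulo two.

Let $\mathcal J$ be the collection of $d$-element subsets of $\{1,\dots,M\}$. Each coordinate $F_i$ is a polynomial over $\mathbb F_2$ of degree at most $d$. Expanding it gives

$$F_i(T)=\sum_{J\in\mathcal J}h_{i,J}(Z_J)$$

for suitable functions $h_{i,J}$. For every $i$ and every pair of distinct $J,J'\in\mathcal J$, add an independent fair bit $U_{i,\{J,J'\}}$. Define

$$C_{i,J}=h_{i,J}(Z_J)+\sum_{J'\ne J}U_{i,\{J,J'\}},\qquad Y_i=\sum_{J\in\mathcal J}C_{i,J}.$$

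Each mask occurs twice in the last sum, so $Y_i=F_i(T)$.

Implement each $C_{i,J}$ and each $Y_i$ from its displayed arguments by deterministic or-gates. For each argument pattern with output one, add a disjunction of literals that equals zero on exactly that pattern. Then take the disjunction of the negations of these gates. Every variable of the model is now a function of a single **window**, meaning the list of arguments of some $C_{i,J}$ or of some $Y_i$.

Take at most $k$ windows. Let $I$ be the set of indices $i$ that they involve. Let $\mathcal K$ be the set of $J$ such that the window of some $C_{i,J}$ is among them. Then $|I|\le k$ and $|\bigcup\mathcal K|\le kd<M$. In particular, $\mathcal K\neq\mathcal J$.

Let $W$ consist of the $Z_j$ with $j\in\bigcup\mathcal K$, together with the masks $U_{i,\{J,J'\}}$ with $i\in I$ and $J\in\mathcal K$. Some $Z_j$ is omitted, so $W$ is independent of $T$. Moreover, $W$ determines $C_{i,J}$ for $i\in I$ and $J\in\mathcal K$.

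Condition on $W$ and on all the $Z_j$. For each $i\in I$, the remaining masks add a uniformly random vector of even weight to $(C_{i,J})_{J\notin\mathcal K}$. So these vectors are independent over $i\in I$, and each is uniform subject to having sum $Y_i+\sum_{J\in\mathcal K}C_{i,J}$. This conditional distribution depends only on $W$ and $Y_I$. It follows that the distribution of the chosen windows given $T$ depends only on $Y_I$. □

**Proof of Theorem 6:** Take the model of Lemma 9, and write $\xi$ for the vector of all its variables. Add two vertices.

- The vertex $w$ has error probability $2/3$. It has a link of probability $1/N$ from each of $Y_1,\dots,Y_N$.
- The vertex $v$ has error probability $1/2$. It has a link of probability $1/N$ from each of $Y_{N+1},\dots,Y_{2N}$, and a link of probability $1/2$ from $w$.

Call this model $p$, and let $q$ be obtained by exchanging the names $v$ and $w$. The skeletons differ, and the edge between $v$ and $w$ is reversed.

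Under $p$, the conditional probabilities of $X_w=0$ and of $X_v=0$ given $\xi$ are $\alpha$ and $\beta(1+\alpha)/2$. Their difference is $g(Y)$. Therefore

$$p(\xi,x_w,x_v)-q(\xi,x_w,x_v)=(x_v-x_w)\,g(Y)\,p(\xi).$$

By Lemma 8, this is not identically zero, so $p\neq q$.

Now let $h$ be any function of at most $k$ coordinates of $\xi$. By Lemma 9, $\mathbb E[h\mid Y]$ depends on at most $k$ coordinates of $Y$. By Lemma 8, $\mathbb E[g(Y)h(\xi)]=0$. Hence every marginal of $p-q$ on at most $k$ variables vanishes, and the models $k$-agree. □
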